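# Lexicographic Extension-ranking Semantics: A Short Proof of Generalisation and a Corrected Principle Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skiba, Rienstra, Thimm, Heyninck and Kern-Isberner rank the sets of arguments of a finite argumentation framework lexicographically. Their central result is that the best sets of these rankings are exactly the admissible, complete, grounded, preferred or semi-stable extensions, respectively. We prove this for all six of their inclusion-based rankings by one short argument that starts from the definitions. The same approach decides all their other principles for these rankings. Two claims of their April 2025 preprint about these rankings turn out to be false: none of the rankings satisfies decomposition, and the preferred ranking does satisfy addition robustness. Applying the rankings to each connected component separately restores decomposition and keeps the other principles.

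**Keywords:** Abstract Argumentation, Extension-ranking Semantics, Lexicographic Orders

## 1. Introduction

Abstract argumentation [4] describes a debate by a directed graph of arguments and attacks. An *extension semantics* selects the sets of arguments that form a tenable position, but it does not say by how much the other sets fall short. Skiba et al. [6, 7] fill this gap with *extension-ranking semantics*, which order all sets of arguments. Their main construction can be read as listing the defects of a position, most serious first.

**Example 1.** A committee hears that a project is over budget ($y$), and an audit refutes this ($x$). It also hears a self-contradictory rumour about an unrelated matter ($s$). The attacks are $(x,y)$ and $(s,s)$. The position $\{x,s\}$ contains a conflict. The position $\{y\}$ has a milder defect, an undefended member. The position $\{x\}$ has neither. So $\{x\}$ is ranked above $\{y\}$, and $\{y\}$ above $\{x,s\}$.

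The preprint [7] has no statement labelled as a theorem. Its central result is that its lexicographic rankings *generalise* the classical semantics: the best sets are exactly the extensions. Its Table 2 records this together with six further principles. The analysis treats the rankings one at a time, in nineteen propositions and two lemmas. Generalisation alone takes six soundness arguments and six completeness arguments.

Our contributions are the following.

- We prove generalisation at full strength, for all six rankings and both directions at once. Each ranking first measures the violation of a constraint that can be met, and then minimises a single set. The corresponding extension semantics has the same form.
- We prove every other true entry of that table, with one argument per principle. No result of [7], and no theorem about classical semantics, is assumed.
- We refute the remaining six of its 35 entries, so the table cannot be proved as printed. These are the five entries for decomposition and the entry for addition robustness of the preferred ranking.
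- We transfer the proof to the cardinality-based rankings, where two entries also need correcting. We then give component-wise rankings that have every positive property listed in Table 2 of [7].

Sections 2 and 3 fix the definitions. Section 4 studies the individual defects, and Section 5 combines them to obtain the main theorem. Section 6 restores decomposition. Related work is discussed in Section 7, and Section 8 concludes. All proofs are in the appendix.

## 2. Preliminaries

**Definition 1.** An *argumentation framework* (AF) is a pair $F=(A,R)$ with $A$ finite and $R\subseteq A\times A$. For $E\subseteq A$, let $E^+$ be the set of arguments attacked by a member of $E$, and let $E^-$ be the set of arguments attacking a member of $E$. The set of arguments *defended* by $E$ is
$$\mathcal F(E)=\{a\in A\mid \{a\}^-\subseteq E^+\}.$$

The map $\mathcal F$ is monotone. We add the index $F$ when several AFs are involved, and write $F|K$ for the AF induced on $K\subseteq A$.

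**Definition 2** ([3, 4]). A set $E\subseteq A$ is

- *conflict-free* if $E\cap E^+=\emptyset$;
- *admissible* ($\mathsf{ad}$) if it is conflict-free and $E\subseteq\mathcal F(E)$;
- *complete* ($\mathsf{co}$) if it is admissible and $E=\mathcal F(E)$;
- *grounded* ($\mathsf{gr}$) if it is a minimal complete set;
- *preferred* ($\mathsf{pr}$) if it is a maximal admissible set;
- *semi-stable* ($\mathsf{sst}$) if it is complete and has maximal $E\cup E^+$ among the complete sets;
- *stable* ($\mathsf{st}$) if it is admissible and $E^+=A\setminus E$.

Here minimality and maximality refer to inclusion. The family of sets of type $\sigma$ is denoted $\sigma(F)$.

## 3. Principles for Extension-Ranking Semantics

The notions of this section are due to Skiba et al. [6, 7].

**Definition 3.** An *extension-ranking semantics* $\tau$ assigns to each AF $F=(A,R)$ a preorder $\sqsupseteq^\tau_F$ on $2^A$, with strict part $\sqsupset^\tau_F$. The family $\max_\tau(F)$ of *most plausible* sets consists of those $E$ for which no $E'$ satisfies $E'\sqsupset^\tau_F E$.

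Call an argument $a$ *reinstatable* for $E$ if $a\in\mathcal F(E)\setminus(E\cup E^+\cup E^-)$.

**Definition 4.** The semantics $\tau$ satisfies a principle below if its condition holds for all AFs $F=(A,R)$ and all $E,E'\subseteq A$.

- *$\sigma$-generalisation:* $\max_\tau(F)=\sigma(F)$. The inclusion $\subseteq$ is called *$\sigma$-soundness*, and $\supseteq$ is called *$\sigma$-completeness*.
- *Composition:* if $F$ is the disjoint union of $F_1=(A_1,R_1)$ and $F_2=(A_2,R_2)$, and $E\cap A_k\sqsupseteq^\tau_{F_k}E'\cap A_k$ for $k=1,2$, then $E\sqsupseteq^\tau_F E'$.
- *Decomposition:* for every such union, the converse implication holds.
- *Weak reinstatement:* $E\cup\{a\}\sqsupseteq^\tau_F E$ whenever $a$ is reinstatable for $E$. *Strong reinstatement* requires $\sqsupset^\tau_F$ instead.
- *Addition robustness:* if $E\sqsupseteq^\tau_F E'$, $a\in E$ and $b\in E'\setminus E$, then $E\sqsupseteq^\tau_{F'}E'$ for $F'=(A,R\cup\{(a,b)\})$.
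- *Syntax independence:* for every graph isomorphism $\gamma$ from $F$ to an AF $F'$, we have $E\sqsupseteq^\tau_F E'$ iff $\gamma(E)\sqsupseteq^\tau_{F'}\gamma(E')$.

## 4. Base Relations

Each of the four set-based base relations of [7] compares one kind of defect by inclusion.

**Definition 5** ([7]). For $E\subseteq A$, let $X_1=E$ and $X_{i+1}=X_i\cup(\mathcal F(X_i)\setminus E^-)$, and put $\mathcal F^*(E)=\bigcup_i X_i$. Define
$$\begin{aligned}
\mathsf{Conflicts}(E)&=R\cap(E\times E), & \mathsf{Undef}(E)&=E\setminus\mathcal F(E),\\
\mathsf{Condef}(E)&=\mathcal F^*(E)\setminus E, & \mathsf{Unatt}(E)&=A\setminus(E\cup E^+).
\end{aligned}$$

It is easier to work with $\mathcal F^*$ through a closure property. Call $X\subseteq A$ *$E$-closed* if $E\subseteq X$ and $\mathcal F(X)\subseteq X\cup E^-$.

**Lemma 1.** $\mathcal F^*(E)$ is the least $E$-closed set.

This gives a form of Dung's Fundamental Lemma for sets that need not be admissible.

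**Lemma 2.** If $a$ is reinstatable for $E$ and $E'=E\cup\{a\}$, then
$$\mathsf{Conflicts}(E')=\mathsf{Conflicts}(E),\qquad \mathsf{Undef}(E')\subseteq\mathsf{Undef}(E),\qquad \mathsf{Condef}(E')\subsetneq\mathsf{Condef}(E).$$

The proof of strong reinstatement in [7] uses the equality $\mathcal F^*(E')=\mathcal F^*(E)$. We need only one inclusion, and the equality can fail.

**Example 2.** Take arguments $s,b,a$ with attacks $(s,s),(s,b),(b,a)$. Then $a$ is reinstatable for $\{s\}$, but $\mathcal F^*(\{s\})=\{s,a,b\}$ and $\mathcal F^*(\{s,a\})=\{s,a\}$.

The two lemmas supply what we need about the classical semantics.

**Lemma 3.** A set $E$ is admissible iff $\mathsf{Conflicts}(E)=\mathsf{Undef}(E)=\emptyset$. It is complete iff, in addition, $\mathsf{Condef}(E)=\emptyset$. Complete sets exist, and the maximal ones are exactly the preferred sets.

## 5. Aggregation of Base Relations

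### 5.1. Lexicographic Combination

Consider tuples of finite sets of a fixed length. Each position is compared either by inclusion or by cardinality. Cardinality is used only in Section 5.2.

**Definition 6.** Write $P<Q$ if some position is not a tie and $P$ is strictly smaller at the first such position. Write $P\le Q$ if $P<Q$ or all positions tie.

We use three standard properties of this order. Unions of tuples are taken position by position.

**Lemma 4.**

- **(L1)** The relation $\le$ is a preorder with strict part $<$.
- **(L2)** If $P_i\subseteq Q_i$ for all $i$, then $P\le Q$. If $P_i\subseteq Q_i$ for all $i<k$ and $P_k\subsetneq Q_k$, then $P<Q$.
- **(L3)** If each $S_i$ is disjoint from $P_i\cup Q_i$, then $P\le Q$ iff $P\cup S\le Q\cup S$.

We can now define the six rankings together.

**Definition 7.** For each $\tau$ in Table 1, the *profile* $P_F(E)$ is the tuple consisting of the *head*, evaluated at $E$, followed by the *tail*. With every position compared by inclusion, let
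$$E\sqsupseteq^\tau_F E'\quad\text{iff}\quad P_F(E)\le P_F(E').$$

| $\tau$ | head | tail | $\sigma$ |
|---|---|---|---|
| r-ad | Conflicts, Undef | $\emptyset$ | ad |
| r-pr | Conflicts, Undef | $A\setminus E$ | pr |
| r-co | Conflicts, Undef, Condef | $\emptyset$ | co |
| r-gr | Conflicts, Undef, Condef | $E$ | gr |
| r-co-pr | Conflicts, Undef, Condef | $A\setminus E$ | pr |
| r-sst | Conflicts, Undef, Condef | $\mathsf{Unatt}(E)$ | sst |

*Table 1: The six rankings and their associated extension semantics.*

These are exactly the rankings of [7, Sections 6.1.1–6.1.5]. The tails $E$ and $A\setminus E$ express the base relations called $\mathsf{mini}$ and $\mathsf{maxi}$ there, and a constant tail has no effect.

A set whose head entries are all empty beats every set without this property. Among such sets only the tail matters. This is the reason for part (a) of the main theorem.

**Theorem 5.** Let $\tau$ and $\sigma$ come from the same row of Table 1. Over finite AFs, the following hold.

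- **(a)** $\tau$ satisfies $\sigma$-generalisation. Moreover, $\max_{\text{r-sst}}(F)=\mathsf{st}(F)$ whenever $\mathsf{st}(F)\neq\emptyset$.
- **(b)** $\tau$ satisfies composition and syntax independence.
- **(c)** $\tau$ satisfies weak reinstatement. It satisfies strong reinstatement iff $\tau\neq\text{r-ad}$.
- **(d)** $\tau$ satisfies addition robustness iff $\tau\in\{\text{r-ad},\text{r-pr}\}$.
- **(e)** $\tau$ violates decomposition.

Three examples establish the negative statements.

**Example 3.** In $(\{a\},\emptyset)$, the argument $a$ is reinstatable for $\emptyset$. Both $\emptyset$ and $\{a\}$ are admissible, so they tie under r-ad. Hence r-ad violates strong reinstatement.

**Example 4** (the AF $F_{12}$ of [7]). Let $F$ have arguments $a,\dots,f$ and attacks
$$a\leftrightarrow c,\qquad b\leftrightarrow d,\qquad c\to e,\qquad d\to e,\qquad e\to f.$$
Obtain $F'$ by adding $(a,b)$. The sets $E=\{a\}$ and $E'=\{b,c\}$ are admissible in both AFs, and
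$$\mathsf{Condef}_F(E)=\emptyset,\qquad \mathsf{Condef}_F(E')=\mathsf{Condef}_{F'}(E')=\{f\},\qquad \mathsf{Condef}_{F'}(E)=\{d,f\}.$$
For the four rankings whose head contains $\mathsf{Condef}$, we get $E\sqsupset_F E'$ and $E'\sqsupset_{F'}E$. So these four violate addition robustness.

**Example 5.** The AF of Example 1 is the disjoint union of $F_1=(\{x,y\},\{(x,y)\})$ and $F_2=(\{s\},\{(s,s)\})$. In the union, all six rankings give $\{y\}\sqsupset\{x,s\}$, because only the second set has a conflict. Decomposition would imply $\{y\}\sqsupseteq_{F_1}\{x\}$. But both of these sets are conflict-free, and $\mathsf{Undef}(\{x\})=\emptyset\subsetneq\{y\}=\mathsf{Undef}(\{y\})$. Hence $\{x\}\sqsupset_{F_1}\{y\}$, and decomposition fails.

Theorem 5 departs from [7] in two places.

1. Decomposition is inferred there from decomposition of the base relations. Example 5 shows that lexicographic combination does not preserve this property.
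2. The counterexample to addition robustness offered there for r-pr compares two distinct preferred sets of the AF $F_9$. Such sets are incomparable under r-pr, so the premise of the principle is not met.

Table 2 collects the results.

| Principle | r-ad | r-co | r-gr | r-pr | r-co-pr | r-sst |
|---|---|---|---|---|---|---|
| $\sigma$-generalisation | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ |
| composition | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ |
| decomposition | X† | X† | X† | X† | X† | X† |
| weak reinstatement | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ |
| strong reinstatement | X | ✓ | ✓ | ✓ | ✓ | ✓ |
| addition robustness | ✓ | X | X | ✓† | X | X |
| syntax independence | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ |

*Table 2: Principles satisfied (✓) and violated (X). A dagger marks a correction to [7], where r-co-pr is treated in the text and not in the table.*

### 5.2. Cardinality-based Instances

For $\sigma\in\{\mathsf{ad},\mathsf{co},\mathsf{gr},\mathsf{pr},\mathsf{sst}\}$, the ranking r-c-$\sigma$ of [7] has the same profile as r-$\sigma$. It compares the four defect sets of Definition 5 by cardinality, and still compares the tails $E$ and $A\setminus E$ by inclusion. Lemma 4 covers this case as well.

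**Proposition 6.** Theorem 5 holds with each r-$\sigma$ replaced by r-c-$\sigma$, with one exception: r-c-sst satisfies $\mathsf{sst}$-soundness but violates $\mathsf{sst}$-completeness.

**Example 6.** Take arguments $a,\dots,e$ with attacks $a\leftrightarrow b$, $a\to c$, $b\to d$, $b\to e$, and self-attacks on $c,d,e$. The complete sets are $\emptyset$, $\{a\}$ and $\{b\}$. We have $\mathsf{Unatt}(\{a\})=\{d,e\}$ and $\mathsf{Unatt}(\{b\})=\{c\}$. So $\{a\}$ is semi-stable, but r-c-sst ranks it strictly below $\{b\}$.

This corrects two entries of [7, Table 3]: generalisation for r-c-sst and addition robustness for r-c-pr.

## 6. Component-wise Extension-ranking Semantics

The failure of decomposition has a general cause. Following Bengel et al. [2], say that $\tau$ *respects conflicts* if it ranks every conflict-free set strictly above every set with a conflict. All rankings of Section 5 do so.

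**Proposition 7.** If $\tau$ respects conflicts and satisfies decomposition, then every conflict-free set is most plausible. In particular, $\tau$ violates $\sigma$-soundness for every $\sigma$ in Table 1.

A repair must therefore weaken the priority of conflicts. It suffices to confine that priority to connected components, by which we mean the components of the underlying undirected graph.

**Definition 8.** For $\tau$ in Table 1, let $E\sqsupseteq^{\bar\tau}_F E'$ iff $E\cap K\sqsupseteq^\tau_{F|K}E'\cap K$ for every connected component $K$ of $F$.

**Proposition 8.** For each $\tau$ in Table 1, $\bar\tau$ is an extension-ranking semantics that satisfies decomposition. Parts (a)–(d) of Theorem 5 hold with each $\tau$ replaced by $\bar\tau$.

Thus all positive properties in [7, Table 2] are achieved by rankings that agree with the original ones on connected AFs.

## 7. Related Work

The rankings originate in the conference paper [6]. The proofs we compare with are those of the preprint [7], and our corrections refer to that text. A journal version exists [8]. We have seen only its abstract and make no claim about its proofs or tables.

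The statements of Theorem 5, apart from the corrections, are due to Skiba et al. So are Example 4 and the fact that defects split over disjoint unions. Our arguments for the first two claims of Lemma 2 and for robustness of r-ad follow theirs in substance. The simplification has three sources:

- The division into head and tail replaces twelve soundness and completeness arguments by one.
- Lemma 1 replaces their auxiliary propositions on $\mathcal F^*$.
- Lemma 2 yields both reinstatement and the classical facts that generalisation needs.

The general tools are well known. Lemma 1 is the usual description of an inductively defined set as a least closed set (cf. Tarski [9]). The last sentence of Lemma 3 is due to Dung [4], and we reprove it along his lines. Andréka et al. [1] study lexicographic combinations of preference relations in general. Equivalence (2) in Appendix B is preferential independence in the sense of decision theory [5], where changing one factor at a time is a standard argument.

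Bengel et al. [2] derive rankings of single arguments from extension rankings. Several of their results assume $\sigma$-generalisation, which Theorem 5 confirms for the inclusion-based rankings.

## 8. Conclusion

Each of the six lexicographic rankings consists of a satisfiable constraint followed by one minimisation. From this form we derived generalisation in a single argument, and we decided the other principles from elementary properties of the defect sets. Decomposition fails because a conflict in one component outweighs lesser defects in another. It is recovered by ranking the components separately. We have not examined the rankings of [7] that are based on voting or on the strength of single arguments.

## References

[1] H. Andréka, M. Ryan, P.-Y. Schobbens, Operators and laws for combining preference relations, *Journal of Logic and Computation* 12 (2002) 13–53.

[2] L. Bengel, G. Buraglio, J. Maly, K. Skiba, An extension-based argument-ranking semantics: Social rankings in abstract argumentation (long version), arXiv:2412.13632, 2024.

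[3] M. Caminada, W. Carnielli, P. Dunne, Semi-stable semantics, *Journal of Logic and Computation* 22 (2012) 1207–1254.

[4] P. M. Dung, On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games, *Artificial Intelligence* 77 (1995) 321–357.

[5] R. L. Keeney, H. Raiffa, *Decisions with Multiple Objectives*, Wiley, 1976.

[6] K. Skiba, T. Rienstra, M. Thimm, J. Heyninck, G. Kern-Isberner, Ranking extensions in abstract argumentation, in: *Proceedings of IJCAI 2021*, pp. 2047–2053.

[7] K. Skiba, T. Rienstra, M. Thimm, J. Heyninck, G. Kern-Isberner, Extension-ranking semantics for abstract argumentation, preprint, arXiv:2504.21683, April 2025.

[8] K. Skiba, T. Rienstra, M. Thimm, J. Heyninck, G. Kern-Isberner, Extension-ranking semantics for abstract argumentation, *Journal of Artificial Intelligence Research*, jair.org/index.php/jair/article/view/20405.

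[9] A. Tarski, A lattice-theoretical fixpoint theorem and its applications, *Pacific Journal of Mathematics* 5 (1955) 285–309.

## Appendix A. Technical Proofs of Section 4

**Proof of Lemma 1.** The sets $X_i$ increase and $A$ is finite, so they become constant. Their final value $\mathcal F^*(E)$ is therefore $E$-closed. If $X$ is $E$-closed, then $X_1\subseteq X$. By monotonicity of $\mathcal F$, the inclusion $X_i\subseteq X$ implies $X_{i+1}\subseteq X$. Hence $\mathcal F^*(E)\subseteq X$. ∎

**Proof of Lemma 2.** All attackers of $a$ lie in $E^+$ and $a\notin E^+$, so $a$ does not attack itself. As $a\notin E^+\cup E^-$, adding $a$ creates no conflict. The second claim follows from $a\in\mathcal F(E)\subseteq\mathcal F(E')$.

For the third claim, $\mathcal F^*(E)$ contains $a$, since $a\in\mathcal F(E)\setminus E^-$. It is $E$-closed and $E^-\subseteq(E')^-$, so it is also $E'$-closed. Lemma 1 gives $\mathcal F^*(E')\subseteq\mathcal F^*(E)$. Thus $\mathsf{Condef}(E')\subseteq\mathsf{Condef}(E)\setminus\{a\}$, while $a\in\mathsf{Condef}(E)$. ∎

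**Proof of Lemma 3.** The first claim restates the definition.

Let $E$ be admissible. Then $E^-\subseteq E^+$. Also $\mathcal F(E)\cap E^+=\emptyset$, because a set that defends an argument it attacks must attack one of its own members. So $\mathcal F(E)$ is disjoint from $E^+\cup E^-$. By Lemma 1,
$$\mathsf{Condef}(E)=\emptyset\iff\mathcal F(E)\subseteq E\cup E^-\iff\mathcal F(E)\subseteq E\iff E\text{ is complete}.$$

If $E$ is not complete, any $a\in\mathcal F(E)\setminus E$ is reinstatable, and $E\cup\{a\}$ is admissible by Lemma 2. Hence preferred sets are complete. By finiteness, every admissible set, including $\emptyset$, lies in a preferred set. So complete sets exist, and the maximal ones are exactly the preferred sets. ∎

## Appendix B. Technical Proofs of Section 5

**Proof of Lemma 4.** Both ways of comparing finite sets are preorders. In both, a subset is weakly smaller and a proper subset is strictly smaller. Neither comparison changes when we add to two sets a set disjoint from both. This gives (L2) and (L3).

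For (L1), the definition shows that $\le$ is reflexive and that $P<Q$ holds iff $P\le Q$ and $Q\not\le P$. Let $P\le Q\le S$. If both comparisons tie everywhere, so do $P$ and $S$. Otherwise take the first position at which one of them does not tie. Then $P$ and $S$ tie before it, and $P$ is strictly smaller there. ∎

**Proof of Theorem 5.** Examples 3–5 prove the negative statements, including (e). We prove the positive ones.

**(a) Generalisation.** Let $Z$ be the family of sets whose head entries are all empty. By Lemma 3, $Z=\mathsf{ad}(F)$ in the first two rows of Table 1, $Z=\mathsf{co}(F)$ in the others, and $Z\ne\emptyset$. By (L2), each member of $Z$ is strictly above each non-member. Within $Z$ the heads tie, so the tails decide. Therefore
$$\max\nolimits_\tau(F)=\{E\in Z\mid\text{the tail of }E\text{ is minimal among the tails of members of }Z\}.\tag{1}$$
For r-co-pr, the right side consists of the maximal complete sets, which form $\mathsf{pr}(F)$ by Lemma 3. In every other row it is $\sigma(F)$ by Definition 2.

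A stable set has no conflict-free proper superset, so it is preferred and hence complete. For r-sst, the stable sets are thus the members of $Z$ with empty tail. If there are any, (1) selects exactly these.

**(b) Composition and syntax independence.** Let $F$ be the disjoint union of $F_1$ and $F_2$, and write $E_k=E\cap A_k$. No attack joins the two parts, so the operations $(\cdot)^+$, $(\cdot)^-$ and $\mathcal F$ act on each part separately. By induction, the same holds for every stage of the iteration defining $\mathcal F^*$. Hence
$$P_F(E)=P_{F_1}(E_1)\cup P_{F_2}(E_2),$$
where the entries of $P_{F_k}$ contain only arguments or attacks of $F_k$. By (L3), for all $X,Y\subseteq A_1$ and $W\subseteq A_2$,
$$X\sqsupseteq_{F_1}Y\iff X\cup W\sqsupseteq_F Y\cup W.\tag{2}$$
The same holds with the two parts exchanged. Under the premise of composition we obtain
$$E_1\cup E_2\ \sqsupseteq_F\ E_1'\cup E_2\ \sqsupseteq_F\ E_1'\cup E_2'.$$
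An isomorphism only renames the elements of all profile entries, which proves syntax independence.

**(c) Reinstatement.** Add a reinstatable argument to $E$. By Lemma 2, the first two entries of the profile shrink or stay the same. For r-ad, the third and last entry is constant. In every other row the third entry is $\mathsf{Condef}(E)$ or $A\setminus E$, and it shrinks properly. Now apply (L2).

**(d) Addition robustness.** Let $F'$ arise by adding $(a,b)$ with $b\in E'\setminus E$. We may assume $(a,b)\notin R$. Write $H=(\mathsf{Conflicts},\mathsf{Undef})$. We claim that
$$H_{F'}(E)\le H_F(E)\qquad\text{and}\qquad H_F(E')\le H_{F'}(E').\tag{3}$$

Since $b\notin E$, the members of $E$ keep the same attackers, while $E^+$ can only grow. So $\mathsf{Conflicts}(E)$ is unchanged and $\mathsf{Undef}(E)$ can only shrink. If $a\in E'$, then $\mathsf{Conflicts}(E')$ grows properly. If $a\notin E'$, then $\mathsf{Conflicts}(E')$ and $(E')^+$ are unchanged and no attacker is lost, so $\mathsf{Undef}(E')$ can only grow. In each case (L2) gives (3).

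By (3) and (L1), both $H(E)\le H(E')$ and $H(E)<H(E')$ pass from $F$ to $F'$. The first of these is the relation $E\sqsupseteq^{\text{r-ad}}E'$. The second is equivalent to $E\sqsupseteq^{\text{r-pr}}E'$ in either AF, because $b$ witnesses $A\setminus E\not\subseteq A\setminus E'$. ∎

**Proof of Proposition 6.** Lemma 4 allows comparison by cardinality. So the proofs of (1), of the claim about stable sets, and of the positive parts of (b)–(d) apply unchanged. Examples 3–5 use only equalities and proper inclusions, so they also apply.

The meaning of "minimal" in (1) changes only for r-c-sst. There it selects the complete sets with $|\mathsf{Unatt}(E)|$ least. Such a tail is also minimal under inclusion, which gives soundness. Example 6 refutes completeness. ∎

## Appendix C. Technical Proofs of Section 6

**Proof of Proposition 7.** Let $E$ be conflict-free in $F$, and let $E'\subseteq A$ be arbitrary. Add a new component consisting of one self-attacking argument $s$. In the enlarged AF we have $E\sqsupset E'\cup\{s\}$, so decomposition gives $E\sqsupseteq_F E'$. Hence $E$ is most plausible. Soundness fails because the set $\{y\}$ of Example 1 is conflict-free but not admissible. ∎

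**Proof of Proposition 8.** The relation $\sqsupseteq^{\bar\tau}_F$ is an intersection of preorders, hence a preorder. The components of a disjoint union are those of its two parts, which gives composition and decomposition. Isomorphisms map components to components, so syntax independence is inherited from $\tau$.

*Generalisation.* We show that $\max_{\bar\tau}(F)=\max_\tau(F)$, which yields all of (a). Suppose $E'\sqsupset^{\bar\tau}_F E$, and change $E$ into $E'$ one component at a time. By (2), each step is a weak improvement under $\tau$, and at least one is strict. So $E'\sqsupset^\tau_F E$.

Conversely, suppose $E'\sqsupset^\tau_F E$, and let $i$ be the first position at which the profiles differ. Choose an argument or attack in $P_F(E)_i\setminus P_F(E')_i$, and let $K$ be its component. Restricted to $K$, the two profiles agree before position $i$, and the inclusion at position $i$ is still proper. By the proof of Theorem 5(b), these restrictions are the profiles in $F|K$. Hence $(E\setminus K)\cup(E'\cap K)\sqsupset^{\bar\tau}_F E$.

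*Reinstatement.* If $a$ is reinstatable for $E$ and lies in the component $K$, then it is reinstatable for $E\cap K$ in $F|K$. Apply Theorem 5(c) there. On all other components, $E$ and $E\cup\{a\}$ coincide.

*Addition robustness.* Let $\tau$ be r-ad or r-pr, let $E\sqsupseteq^{\bar\tau}_F E'$, and let $a,b,F'$ be as in Definition 4. The component $K$ of $F'$ containing $a$ and $b$ is the union of one or two components of $F$. Theorem 5(b) gives $E\cap K\sqsupseteq^\tau_{F|K}E'\cap K$, and Theorem 5(d) carries this over to $F'|K$. All other components are unchanged.

Finally, the AFs of Examples 3 and 4 are connected, so the violations in (c) and (d) persist. ∎
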